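# Observability from the controlled faces alone for the spectral collocation of the linear elasticity system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known uniform observability inequality for the Legendre collocation of the elasticity system in a $d$-dimensional cube has two terms. The first is measured on a set $\Gamma$ of $d$ adjacent faces. The second, a second derivative with weight $N^{-2}$, is measured on the whole boundary. We ask whether $\Gamma$ suffices for both. For $d\ge2$, large degree $N$ and $T>4\sqrt{d/\mu}$, we prove that it does up to a power of $N$, and uniformly in a weaker norm. For the wave equation no power is lost. For elasticity, with any Lamé parameters $\lambda,\mu>0$ and in any time, a factor of order at least $N^2$ is lost, and no weight tending to zero gives a uniform inequality. As an application we estimate the cost of discrete controls acting on $\Gamma$. Without artificial controls it is at least of order $N^2$ for elasticity, but at most of order $N$ for the wave equation when $T>4\sqrt{d/\mu}$.

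**Keywords:** Observability, Controllability, Elasticity systems, Spectral collocation methods.

## 1 Introduction

Let $\Omega=(-1,1)^d$, $d\ge2$, be occupied by a clamped, homogeneous and isotropic elastic body. Its displacement solves
$$\phi_{tt}-\Delta^*\phi=0\ \text{ in }(0,T)\times\Omega,\qquad \phi=0\ \text{ on }(0,T)\times\partial\Omega,\tag{1}$$
where $\Delta^*=\mu\Delta+\kappa\nabla\operatorname{div}$ and $\kappa=\lambda+\mu$. By elasticity we mean $\lambda,\mu>0$. The case $\kappa=0$ consists of $d$ uncoupled wave equations. Let $\Gamma$ be the union of the closed faces $\{x_j=1\}$, let $\nu$ be the outer normal, and put
$$\sigma\phi=\mu\partial_\nu\phi+\kappa\nu\operatorname{div}\phi,\qquad \tau\phi=\mu\partial_\nu^2\phi+\kappa\nu\,\partial_\nu\operatorname{div}\phi .$$
For $T>4\sqrt{d/\mu}$ the energy is bounded by a multiple of $\int_0^T\!\int_\Gamma|\sigma\phi|^2$ (see [1, 2]). Thus control and inverse problems only require access to $\Gamma$.

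The usual discretizations lose this property [3]. For one-dimensional spectral elements of fixed degree the constant grows exponentially [4]. For the Legendre–Galerkin method, observation of the normal derivative is not uniform either [5], and remedies are studied numerically in [6]. Boumimez and Castro considered Legendre collocation of degree $N$, for the wave equation in [7] and for elasticity in [8]. For large $T$ their inequality reads
$$E(\phi)\le C\int_0^T\!\!\int_\Gamma|\sigma\phi|^2+\frac{C}{N^2}\int_0^T\!\!\int_{\partial\Omega}|\tau\phi|^2 .\tag{2}$$
The weight $N^{-2}$ appears in [8, (15)] and is dropped in the statement of their theorem.

The last term of (2) uses the faces that were supposed to be inaccessible. Accordingly, the control problems in [7, 8] have artificial controls attached to all $2d$ faces. **Can $\partial\Omega$ be replaced by $\Gamma$ in (2)?** We have not found this question in the literature. We show that the answer is yes for the wave equation and no for elasticity. For elasticity we also show that the loss is only polynomial in $N$. Both positive results hold for every $T>4\sqrt{d/\mu}$.

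The polynomial bound comes from a map that turns collocation solutions into solutions of the continuous system in an orthant, with a source controlled by the observation. A related transmutation idea is used for time discretizations in [9]. We also use the classical weight $(1+x)/(1-x)$ for spectral advection schemes [10], Komornik's multiplier [11], and a splitting by directions in the spirit of [12]. Bessel functions describe the Galerkin spectrum in [5], and the pairing of even and odd collocation frequencies was observed numerically in [7]. Our proofs do not rely on (2).

Section 2 states and proves the estimates. Section 3 applies them to boundary control.

## 2 Spectral collocation method

We refer to [13] for background. Let $\mathbb P_N$ be the polynomials of degree at most $N$ in each variable, and $\mathbb P_N^{Di}$ those vanishing on the boundary. Let $L_N$ be the Legendre polynomial. The Legendre–Gauss–Lobatto nodes are the points whose coordinates are zeros of $(1-x^2)L_N'$. The quadrature weights $\omega_P$ define a discrete product $(\cdot,\cdot)_N$. We set $\Lambda=N(N+1)$, so that the one-dimensional endpoint weight is $w=2/\Lambda$.

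From now on a *solution* is a function $\phi(t)\in(\mathbb P_N^{Di})^d$ such that
$$\phi_{tt}-\Delta^*\phi=0\quad\text{at the interior nodes.}\tag{3}$$
Equivalently, $\phi_{tt}+\mathcal A_N\phi=0$, where
$$(\mathcal A_N\phi,\psi)_N=a_N(\phi,\psi):=\mu(\nabla\phi,\nabla\psi)_N+\kappa(\operatorname{div}\phi,\operatorname{div}\psi)_N .$$
The energy $E(\phi)=\frac12(\|\phi_t\|_N^2+a_N(\phi,\phi))$ is conserved. We put
$$\mathcal O_T(\phi)=\int_0^T\!\!\int_\Gamma\big(|\sigma\phi|^2+N^{-2}|\tau\phi|^2\big),\qquad B\phi=\sigma\phi-w\Delta^*\phi .$$
The trace $B\phi$ is dual to Dirichlet control. Throughout, $N$ is sufficiently large, and $c,C>0$ do not depend on $N$ or on the solution.

**Theorem 1.** *Let $\mu>0$, $\kappa\ge0$, $T>4\sqrt{d/\mu}$ and $p=12d+12$. Every solution of (3) satisfies*
$$E(\phi)\le CN^p\,\mathcal O_T(\phi),\qquad E(\mathcal A_N^{-p}\phi)\le C\,\mathcal O_T(\phi).$$

**Theorem 2.** *Let $\lambda,\mu>0$ and $T>0$. There are solutions $\phi,\tilde\phi$ of (3) with unit energy such that*
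$$\int_0^T\!\!\int_\Gamma|\sigma\phi|^2\le\frac C{N^2},\qquad \int_0^T\!\!\int_\Gamma|\tau\phi|^2\le C,\qquad \int_0^T\!\!\int_\Gamma|B\tilde\phi|^2\le \frac C{N^4}.$$
*In particular, $E\le K\mathcal O_T$ requires $K\ge cN^2$. Moreover, no weight $\varepsilon_N\to0$ in place of $N^{-2}$ makes $K$ bounded.*

**Theorem 3.** *Let $\mu>0$, $\kappa=0$ and $T>4\sqrt{d/\mu}$. Every solution of (3) satisfies*
$$E(\phi)\le C\,\mathcal O_T(\phi),\qquad E(\phi)\le CN^2\int_0^T\!\!\int_\Gamma|B\phi|^2 .$$

**Remark 1.** The proofs suggest the following picture. High frequencies come in almost equal even and odd pairs. A wave concentrated near $x_1=-1$ reaches $x_1=1$ through the slow beat of such a pair, and for $\kappa=0$ the weight $N^{-2}$ detects it. In elasticity, the coupling of pressure and shear waves cancels the beat at a particular tangential frequency of order $N$.

We have not optimized $p$, and we do not determine the exact exponent for elasticity. We also leave open whether the weight $1$ gives a uniform inequality on $\Gamma$ in that case.

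We now collect the tools for the proofs. Write $\|\cdot\|$ for $L^2$ norms. The quadrature is exact up to degree $2N-1$ in each variable. On $\mathbb P_N$,
$$\|q\|\le\|q\|_N\le C\|q\|,\qquad \|\nabla q\|\le CN^2\|q\|,\qquad \|q\|_{L^2(\partial\Omega)}\le CN\|q\|.\tag{4}$$
Let $\langle f,g\rangle_N=w^{-1}\sum_{P\in\Gamma}\omega_P\,f(P)\cdot g(P)$, where the sum runs over nodes. Suppose that $v\in\mathbb P_N^d$ vanishes at the boundary nodes outside $\Gamma$. Since $\nabla\phi=0$ on the edges of $\Omega$, summation by parts gives
$$(\phi_{tt},v)_N+a_N(\phi,v)=\langle B\phi,v\rangle_N .\tag{5}$$

On a face, let $M=\mu I+\kappa\,\nu\otimes\nu$, and let primes on $\nabla$ and $\operatorname{div}$ denote tangential operators. Then
$$\sigma\phi=M\partial_\nu\phi,\qquad \tau\phi=M\partial_\nu^2\phi+\kappa\nu\operatorname{div}'\partial_\nu\phi,\qquad \Delta^*\phi=\tau\phi+\kappa\nabla'\operatorname{div}\phi .$$
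On the face, $\operatorname{div}\phi$ is a multiple of $\nu\cdot\sigma\phi$. Using (4), and treating the normal component first, we obtain
$$\mathcal O_T\asymp\int_0^T\!\!\int_\Gamma\big(|B\phi|^2+N^{-2}|\tau\phi|^2\big),\qquad \int_0^T\!\!\int_\Gamma\big(|\partial_\nu\phi|^2+|\partial_\nu^2\phi|^2\big)\le CN^4\mathcal O_T.\tag{6}$$

In one variable, the polynomials of $\mathbb P_N$ vanishing at the interior nodes are spanned by $q_0=L_N'$ and $q_1=xL_N'$. Note that $wq_j(1)=1$. For $\xi\ne0$ define
$$\varphi_{j,\xi}=\sum_{n\ge0}(-1)^n\xi^{-2n-2}q_j^{(2n)},\qquad Y_j(\xi)=1+\sum_{n\ge0}q_j^{(n)}(1)\Big(\frac i\xi\Big)^{n+1}=R_j(\xi)+iI_j(\xi),$$
where $R_j,I_j$ are real polynomials in $1/\xi$. Then
$$\varphi_{j,\xi}''+\xi^2\varphi_{j,\xi}=q_j,\qquad \xi\varphi_{j,\xi}(1)=I_j(\xi),\qquad \varphi_{j,\xi}'(1)=1-R_j(\xi).\tag{7}$$
For $\xi>0$ put $s=\Lambda/\xi^2$, $m_j=|Y_j|^2$ and $p_j=-(\arg Y_j)'$. A prime on these functions means $d/d\xi$, and a dot means $d/ds$.

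**Lemma 1.** *We have*
$$Y_1=Y_0-iY_0',\qquad Y_0''+2iY_0'=sY_0,\qquad \overline{Y_0}\,Y_1=1-\tfrac i2m_0',$$
$$m_0=\sum_{n=0}^Nc_ns^n,\qquad c_n=4^{-n}\binom{2n}n\prod_{l<n}\Big(1-\frac{l(l+1)}\Lambda\Big),$$
$$\dot m_1=(s-1)\dot m_0,\qquad p_0=1-\frac1{m_0},\qquad p_1=1+\frac{s-1}{m_1}.$$

*Proof.* The first identity follows from $q_1^{(n)}(1)=L_N^{(n+1)}(1)+nL_N^{(n)}(1)$. Next,
$$Y_0=\sum_{n=0}^N\frac1{n!}\Big(\frac i{2\xi}\Big)^n\prod_{l<n}\big(\Lambda-l(l+1)\big).\tag{8}$$
Thus $H=e^{i\xi}Y_0$ equals $i^{N+1}\xi h_N^{(1)}(\xi)$, where $h_N^{(1)}$ is the spherical Hankel function. The formula for $m_0=|H|^2$ is the classical one [14, §10.49]. The other identities follow from $H''=(s-1)H$, $\operatorname{Im}(\bar HH')=1$ and $e^{i\xi}Y_1=-iH'$. ∎

The next lemma provides the map to the half-line. In one variable let
$$X=\{u\in\mathbb P_N:u(1)=u'(1)=0\},\qquad Z=\{u\in X:u(-1)=u''(1)=0\}.$$
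An element of $X$ is determined by its values at the $N-1$ interior nodes. Let $\iota:\mathbb P_N\to X$ be the map preserving these values, and set $Du=\iota u'$. For $u\in Z$ we have $Du=u'$ and $D^2u=\iota u''$.

Let $\Psi_\pm$ be the Lagrange polynomials of the nodes $\pm1$. They satisfy $\|\Psi_\pm\|\le C/N$, $|\Psi_-'(1)|=1/2$ and $|\Psi_+'(1)|\le CN^2$. Hence $\|\iota\|\le CN^2$ by (4). For $u\in X$,
$$Du=u'+b(u)\Psi_-,\qquad |b(u)|=2|u''(1)|.$$

**Lemma 2.** *There are a finite-dimensional space $\mathcal K$ of decaying exponential polynomials in $r>0$ and a linear map $\mathcal T:X\to\mathcal K^2$ such that:*

*(a) $\mathcal TD=\partial_r\mathcal T$, and $(\mathcal Tu)(0)=0$ for $u\in Z$;*

*(b) $\|u\|^2\le2\|\mathcal Tu\|^2\le CN^8\|u\|^2$;*

*(c) $\int_0^\infty ry^2\,dr\le2\int_0^\infty y^2\,dr$ for $y\in\mathcal K$.*

*Proof.* Let $u_r=e^{rD}u$ and define $\mathcal Tu=(y_1,y_2)=(u_r(-1),\,wb(u_r))$. Then (a) holds.

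For $u\in X$ the polynomial $\frac{1+x}{1-x}u$ belongs to $\mathbb P_N^{Di}$. So $\|u\|_*^2=(u,\frac{1+x}{1-x}u)_N$ defines a norm involving only interior nodes. Hardy's inequality and (4) give $\|u\|_*\le CN\|u\|$. By exactness of the quadrature,
$$\frac d{dr}\|u_r\|_*^2=2\int_{-1}^1\frac{1+x}{1-x}u_ru_r'=-2\int_{-1}^1\frac{u_r^2}{(1-x)^2}\le-\frac12\|u_r\|^2 .$$
Hence the spectrum of $D$ lies in $\operatorname{Re}z<0$, and $\int_0^\infty\|u_r\|^2dr\le CN^2\|u\|^2$. Since $|y_1|+|y_2|\le CN^3\|u_r\|$, the upper bound in (b) follows. For the lower bound, integrate $\frac d{dr}\|u_r\|_N^2=-y_1^2+2y_1y_2$ over $(0,\infty)$.

The equation $(z-D)u=g$ is solved by
$$u=\sum_nz^{-n-1}(g+b\Psi_-)^{(n)},$$
with $b$ chosen so that $u(1)=0$. The coefficient of $b$ in $u(1)$ is $z^{-N-1}\chi(z)$, where $\chi$ is a real polynomial of degree $N-1$. Its zeros are eigenvalues of $D$. As $D$ is invertible, $\chi(z)(z-D)^{-1}$ is a polynomial of degree less than $N-1$. We may therefore take for $\mathcal K$ the functions with Laplace transform $q/\chi$, where $q$ is a real polynomial with $\deg q<N-1$.

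Since $\Psi_-$ is a multiple of $q_0-q_1$, the function $\chi(-i\xi)$ is a multiple of $\xi^{N+1}Y_0'(\xi)$. By Lemma 1,
$$|Y_0'|^2=m_0+m_1-2=\int_0^ss\,\dot m_0\,ds\le s(m_0-1),\qquad \operatorname{Im}(Y_0\overline{Y_0'})=m_0-1 .$$
Consequently
$$\operatorname{Re}\frac{\chi'}{\chi}(i\xi)=-\operatorname{Im}\frac{Y_0''}{Y_0'}=2-s\operatorname{Im}\frac{Y_0}{Y_0'}\le1,$$
and the left side is even in $\xi$. Plancherel's formula gives
$$\int_0^\infty ry^2\,dr=\frac1{2\pi}\int_{\mathbb R}\Big|\frac q\chi\Big|^2\operatorname{Re}\Big(\frac{\chi'}\chi-\frac{q'}q\Big)(i\xi)\,d\xi .$$
Add the same identity for $q(-z)$, whose left side is also nonnegative. The terms in $q'/q$ cancel, and (c) follows. ∎

Part (c) is a Bernstein-type inequality for rational functions; compare [15].

**Proof of Theorem 1.**

*Step 1. Transfer to the orthant.* Let $G^2$ be the last integral in (6). The frequencies of (3) are at most $CN^2$. We convolve $\phi$ in time with an even mollifier of width $c_0N^{-2}$, with $c_0$ small. The result $\bar\phi$ is a solution with $E(\bar\phi)\ge E(\phi)/4$. Fix a closed interval $J\subset(0,T)$ with $|J|>4\sqrt{d/\mu}$.

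Let $\Pi$ be the $L^2$-orthogonal projection of $\mathbb P_N^{Di}(-1,1)$ onto $Z$. Comparison with cubic polynomials gives
$$\|u-\Pi u\|\le C(|u'(1)|+|u''(1)|).$$
Write $\bar\phi=\psi+e$ with $\psi=\Pi^{\otimes d}\bar\phi$. Then
$$\|\partial_t^ne\|_{L^2(J\times\Omega)}\le CN^{2n}G,\qquad n=0,1,2.\tag{9}$$

Define $U=\mathcal T^{\otimes d}\psi$. It consists of $2^d$ vector fields on $(0,\infty)^d$. The map $\iota^{\otimes d}$ annihilates polynomials vanishing at the interior nodes. So (3) and Lemma 2(a) show that $U$ vanishes on the boundary of the orthant and solves
$$U_{tt}-\Delta^*U=S:=(\mathcal T\iota)^{\otimes d}(\Delta^*e-e_{tt}).$$
By (4), (9) and Lemma 2(b), the $L^2$ norm of $S$ over $J\times(0,\infty)^d$ is at most $CN^{6d+4}G$.

*Step 2. The polynomial bound.* Let $\mathcal E(t)$ be the continuous energy of $U$, and let $v=r\cdot\nabla U+\frac{d-1}2U$. Both $v$ and $r\cdot\nu$ vanish on the boundary of the orthant. The multiplier identity therefore has no boundary term:
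$$\frac d{dt}(U_t,v)+\mathcal E=(S,v).$$

The components of $U$, $U_t$, $\nabla U$ and $S$ lie in $\mathcal K^{\otimes d}$. Let $P$ be the orthogonal projection onto that space. By Lemma 2(c), the compression $Pr_jP$ has norm at most $2$. Since $(r\cdot\nabla U,U)=-\frac d2\|U\|^2$, we get
$$\|Pv\|\le\|P(r\cdot\nabla U)\|\le2\sqrt d\,\|\nabla U\|.$$
Thus $|(U_t,v)|\le2\sqrt{d/\mu}\,\mathcal E$ and $|(S,v)|\le C\|S\|\mathcal E^{1/2}$. Also, $\mathcal E^{1/2}$ varies by at most $\int_J\|S\|$ on $J$. Integrating over $J$ and using $|J|>4\sqrt{d/\mu}$, we obtain
$$\sup_J\mathcal E\le C\int_J\|S\|^2\le CN^{12d+8}G^2 .$$
Lemma 2(b) gives $\|\psi_t\|^2+\|\nabla\psi\|^2\le C\mathcal E$. Together with (9) and (6), this proves the first inequality.

*Step 3. The uniform bound.* Let $\ell=x+(1,\dots,1)$, and let $\Pi_jq$ be the component of $q$ of Legendre degree $N$ in $x_j$. In one variable, $\|L_N\|_N^2=2/N$ and $\|L_N\|^2=2/(2N+1)$. It follows that, for $q\in\mathbb P_N$,
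$$2(q,\ell\cdot\nabla q)_N=2\sum_j\|q|_{x_j=1}\|_N^2-d\|q\|_N^2+(N+1)\sum_j\|\Pi_jq\|_N^2 .$$
Moreover, $\|\Pi_jq\|_N\le CN^{-1}\|\partial_jq\|$.

Take $v=\ell\cdot\nabla\phi+\frac{d-1}2\phi$ in (5). It vanishes on the faces $x_j=-1$ and equals $2\partial_\nu\phi$ on $\Gamma$. Applying the last identity to $\phi_t$, $\nabla\phi$ and $\operatorname{div}\phi$, and dropping nonnegative terms, gives
$$\frac d{dt}(\phi_t,v)_N+E(\phi)\le\langle B\phi,v\rangle_N+CN^{-1}E(\phi_t).$$
Applying it to $\phi$ gives $\|v\|_N^2\le(4d+C/N)\|\nabla\phi\|_N^2$. Hence, for every $T'>4\sqrt{d/\mu}$,
$$E(\phi)\le C\mathcal O_{T'}(\phi)+CN^{-1}E(\phi_t).\tag{10}$$

The Fourier transform of $(1-|t|/\delta)_+^2$ is comparable to $(1+\omega^2)^{-1}$. Convolve $\phi$ with this kernel $p$ times, with $\delta$ small, and call the result $\phi^\flat$. Then $E(\phi^\flat)\asymp E(\mathcal A_N^{-p}\phi)$, and the observation of $\phi^\flat$ on $J$ is at most $C\mathcal O_T(\phi)$. Apply (10) to $\phi^\flat$ on $J$. Splitting the frequencies at $\omega^2=\sqrt N$ gives
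$$N^{-1}E(\phi^\flat_t)\le N^{-1/2}E(\phi^\flat)+CN^{-p}E(\phi).$$
The first term is absorbed. The second is bounded by Step 2. ∎

**Proof of Theorem 2.** It suffices to construct complex solutions, since either the real or the imaginary part carries half of the energy. Put
$$c_P^2=\lambda+2\mu,\quad \rho=\frac{\sqrt\mu}{c_P},\quad \epsilon=\frac1\Lambda,\quad a_*=\frac1{2\pi},\quad \zeta_*=\frac{\tan(\pi\rho/2)}{4\pi\rho(1-\rho^2)} .$$
Here $0<\rho<2^{-1/2}$. The number $\zeta_*$ increases with $\rho$ and equals $0.454\ldots$ at $\rho=2^{-1/2}$. So $0<\zeta_*<1/2$.

*Step 1. Two families of modes.* Write $x=(x_1,x')$. We look for fields
$$e^{i(\eta\cdot x'-\omega t)}\big(u(x_1),\,i\eta\,v(x_1)\big),\qquad u,v\in\mathbb P_N^{Di}(-1,1),$$
which solve the elasticity system whenever $x_1$ is an interior node. Set
$$k^2=\eta\cdot\eta=\Lambda\zeta,\qquad \omega^2=c_P^2(\alpha^2+k^2)=\mu(\beta^2+k^2),\qquad \alpha=\Lambda a,\qquad \beta=\Lambda b .$$
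We allow complex $\zeta$ with $|\zeta-\zeta_*|\le1$, and complex $a$ in a small fixed disc centered at $a_*$. All estimates are uniform there, and $b=a/\rho+O(\epsilon)$.

For $j=0,1$ and $\bar j=1-j$, consider
$$\begin{aligned}c_P^2u''-\mu k^2u-\kappa k^2v'+\omega^2u&=q_j,\\ \mu v''-c_P^2k^2v+\kappa u'+\omega^2v&=Qq_{\bar j},\end{aligned}\tag{11}$$
with a constant $Q$ to be chosen. The determinant of this system is $c_P^2\mu(\partial^2+\alpha^2)(\partial^2+\beta^2)$. Partial fractions give the polynomial solution
$$\begin{aligned}\omega^2u&=\alpha^2\varphi_{j,\alpha}+k^2\varphi_{j,\beta}+Qk^2(\varphi_{\bar j,\alpha}-\varphi_{\bar j,\beta})',\\ \omega^2v&=-(\varphi_{j,\alpha}-\varphi_{j,\beta})'+Q(k^2\varphi_{\bar j,\alpha}+\beta^2\varphi_{\bar j,\beta}).\end{aligned}\tag{12}$$
The function $u$ has the parity of $q_j$, and $v$ has the opposite parity. Let $\theta=k^2/(\alpha\beta)=O(\epsilon)$ and $\Delta_j=R_j(\alpha)-R_j(\beta)$. By (7), the boundary conditions hold if
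$$Q=-\frac{\Delta_j}{\beta\,(I_{\bar j}(\beta)+\theta I_{\bar j}(\alpha))}$$
and
$$\mathcal D_j:=\big(I_j(\alpha)+\theta I_j(\beta)\big)\big(I_{\bar j}(\beta)+\theta I_{\bar j}(\alpha)\big)+\theta\Delta_0\Delta_1=0 .$$

By (8) and Lemma 1,
$$R_j(\Lambda a)=\cos\tfrac1{2a}+O(\epsilon),\qquad I_j(\Lambda a)=\sin\tfrac1{2a}+O(\epsilon),$$
locally uniformly for $a\neq0$. Thus $\mathcal D_j=\sin\frac1{2a}\sin\frac\rho{2a}+O(\epsilon)$. The leading term has a simple zero at $a_*$. By Rouché's theorem, $\mathcal D_j$ has a unique nearby zero $a_j(\zeta)=a_*+O(\epsilon)$, which is holomorphic in $\zeta$.

Denote the corresponding mode by $(\omega_j,u_j,v_j,Q_j)$. Then $\omega_j=c_P\Lambda a_*+O(1)$. The bound $|q_j^{(n)}|\le C\Lambda^{n+1}/n!$ on $[-1,1]$ shows that $u_j$ and $v_j$ are bounded. From (7) and (12),
$$c_P^2u_j'(1)=2+O(\epsilon),\qquad v_j'(1)=\epsilon v_*+O(\epsilon^2),\qquad Q_j=\epsilon Q_*+O(\epsilon^2),\tag{13}$$
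with constants $v_*,Q_*$ independent of $j$.

*Step 2. Cancellation of the beat.* We claim that
$$|\omega_0-\omega_1|\le C\epsilon\,(|\zeta-\zeta_*|+\epsilon).\tag{14}$$
Expanding the products gives the exact identity
$$\mathcal D_0-\mathcal D_1=(1-\theta^2)W,\qquad W=I_0(\alpha)I_1(\beta)-I_1(\alpha)I_0(\beta).$$
We evaluate $W$ at $a=a_0(\zeta)$. There $R_0(\alpha)=-1+O(\epsilon)$, and $\mathcal D_0=0$ gives
$$I_0(\alpha)=-2\theta\cot(\pi\rho/2)+O(\epsilon^2),\qquad \theta=\epsilon\zeta\rho\,a_*^{-2}+O(\epsilon^2).$$
Lemma 1 gives the rational identity $I_1=(I_0-\frac12m_0'R_0)/m_0$, and
$$m_0(\Lambda a)=1+\frac\epsilon{2a^2}+O(\epsilon^2),\qquad -\frac12m_0'(\Lambda a)=\frac{\epsilon^2}{2a^3}+O(\epsilon^3).$$
Therefore
$$W=\sin(\pi\rho)\Big[I_0(\alpha)\frac{\epsilon(1-\rho^2)}{2a_*^2}+\frac{\epsilon^2}{2a_*^3}\Big]+O(\epsilon^3)=\frac{\epsilon^2\sin(\pi\rho)}{2a_*^3}\Big(1-\frac\zeta{\zeta_*}\Big)+O(\epsilon^3).$$
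Near $a_*$, the derivative $\partial_a\mathcal D_1$ is close to a nonzero constant. Hence $|a_0-a_1|\le C|W|$, which proves (14).

*Step 3. Traces.* Let $\eta_*=(\sqrt{\Lambda\zeta_*},0,\dots,0)$. Let $\eta$ range over the complex polydisc of radius $\delta N$ centered at $\eta_*$, with $\delta$ small and fixed. For $0\le t\le T$ set
$$\Theta(t,x_1,\eta)=e^{-i\omega_0t}(u_0,i\eta v_0)-\gamma\,e^{-i\omega_1t}(u_1,i\eta v_1).$$
We use two choices of $\gamma$. The first is $\gamma=1$. The second is
$$\gamma=\frac{c_P^2u_0'(1)-1}{c_P^2u_1'(1)-1}=1+O(\epsilon).$$

On $x_1=1$, omitting the exponential factor, the $j$th mode has
$$\sigma=\big(c_P^2u_j'(1),\,i\eta\mu v_j'(1)\big),\qquad w\Delta^*=(1,\,i\eta Q_j).$$
The second formula comes from (11). Write $\varrho=|\zeta-\zeta_*|+N^{-1}$. By (13) and (14), the traces of $e^{i\eta\cdot x'}\Theta$ on $x_1=1$, divided by $e^{i\eta\cdot x'}$, satisfy
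$$\sigma=O(N^{-2}),\ \ \tau=O(\varrho)\quad\text{(first choice)},\qquad B=O(N^{-2}\varrho)\quad\text{(second choice)}.\tag{15}$$
On $x_1=-1$ the two contributions add, because their parities are opposite. So at $t=0$ the first component of $\sigma$ there is $\pm4+O(\epsilon)$.

*Step 4. Localization in the cube.* Fix a nonzero $h\in C_c^\infty((-1,1)^{d-1})$ and a large integer $n_0$. Let $\Theta_{\mathbf n}$ be the Taylor coefficients of $\Theta$ at $\eta_*$, and define
$$\psi=e^{i\eta_*\cdot x'}\sum_{|\mathbf n|\le n_0}\Theta_{\mathbf n}(t,x_1)\,(-i\nabla')^{\mathbf n}h(x').$$
This field vanishes on $\partial\Omega$ and near the faces $x_j=\pm1$, $j\ge2$.

By Cauchy's estimates, applying a second-order operator with constant coefficients commutes with Taylor truncation up to $O(N^{C-n_0})$. Here the exponent $C$ is independent of $n_0$. Hence $\psi_{tt}-\Delta^*\psi=O(N^{C-n_0})$ when $x_1$ is an interior node. A holomorphic function of size $O(\varrho)$ on the polydisc has all its Taylor coefficients of size $O(N^{-1})$. So (15) gives, on $\Gamma$,
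$$\sigma\psi=O(N^{-2}),\ \ \tau\psi=O(N^{-1})\quad\text{(first choice)},\qquad B\psi=O(N^{-3})\quad\text{(second choice)}.$$
On $x_1=-1$ we have $\|\sigma\psi(0)\|\ge c$.

The $n$th Chebyshev coefficient of $e^{i|\eta_*|x}$ is at most $2(e|\eta_*|/2n)^n$. Since $\zeta_*<1/2$, truncation at degree $0.98N$ has an exponentially small error in $C^2$. Each derivative of $h$ is approximated faster than any power of $N$ by polynomials of degree $0.02N$. Interpolation at the nodes has polynomially bounded norm. Therefore the interpolant of $\psi$, which lies in $(\mathbb P_N^{Di})^d$, differs from $\psi$ by less than any power of $N$, with two derivatives.

Let $\phi$ be the solution of (3) with the initial data of this interpolant. By the energy estimate and (4), the traces of $\phi$ differ from those of $\psi$ by $O(N^{C-n_0})$. For $n_0$ large, $\phi$ inherits the bounds above. Finally, (4) and the trace on $x_1=-1$ give $E(\phi)\ge cN^{-2}$. Normalizing the energy proves the theorem. ∎

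For Theorem 3 we need the one-dimensional spectrum. Let $\xi_1^2\le\xi_2^2\le\cdots$ be the collocation eigenvalues of $-\partial_x^2$, with eigenfunctions $e_k$ orthonormal for $(\cdot,\cdot)_N$. By (4) and Poincaré's inequality, $\xi_1\ge c$. Put
$$G_k=we_k''(1),\qquad F_k=e_k'(1)-G_k,\qquad \delta_k=\min\big(1,\min_{l\ne k}|\xi_l-\xi_k|\big).$$

**Lemma 3.** *We have $\xi_{k+2}-\xi_k\ge\pi-CN^{-1/4}$ and $|F_k|+N|G_k|\le C\xi_k^4$. Moreover,*
$$\delta_k|F_k|\ge c\,\xi_k\ \text{ if }\xi_k^2\le\Lambda,\qquad N\delta_k\min(|F_k|,|G_k|)\ge c\,\xi_k\ \text{ if }\xi_k^2>\Lambda .$$

*Proof.* By parity, each eigenfunction is a multiple of some $\varphi=\varphi_{j,\xi}$ with $I_j(\xi)=0$. We call $j$ its class. By (7), $w\varphi''(1)=1$ and $\varphi'(1)-w\varphi''(1)=-Y_j(\xi)$. Summation by parts gives
$$(\xi^2-t^2)(\varphi_{j,t},\varphi)_N=2Y_j(\xi)I_j(t)/t .$$
Letting $t\to\xi$ yields $\xi^2\|\varphi\|_N^2=m_jp_j$. Hence
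$$F_k^2=\xi_k^2/p_j,\qquad G_k^2=F_k^2/m_j.\tag{16}$$

Let $A=\sum c_n$ and $A_1=\sum nc_n$. We have $c_n\le(n+1)^{-1/2}$ for all $n$, and $c_n\ge\frac13n^{-1/2}$ for $1\le n\le N^{2/3}$. So $A\le C\sqrt N$ and $A_1\ge cN$. Lemma 1 gives $m_0m_1\ge1$ and
$$1+\tfrac s2\le m_0\le(1-s)^{-1/2},\quad m_1\le1\quad(s\le1),\qquad m_1\ge A^{-1}+\tfrac12A_1(s-1)^2\quad(s\ge1).$$
It follows that
$$\tfrac13\min(1,s)\le p_j\le(1+CN^{-1/4})\min(1,s).\tag{17}$$
Within one class, $\arg Y_j$ changes by $\pi$ between consecutive frequencies. This gives the gap. The upper bounds follow from (16) and (17), using $m_jp_j\ge s/2$ for $s\ge2$ and $m_j\ge1/A$ for $s\le2$.

By Lemma 1, the arguments of $Y_1$ and $Y_0$ differ by $\vartheta=\arctan(s\dot m_0/\xi)\in(0,\pi/2)$. At $\xi=\xi_k$, the argument belonging to the other class is thus at distance $\vartheta$ from $\pi\mathbb Z$. By (17),
$$\delta_k\ge c\min\big(1,\vartheta/\min(1,s)\big).$$
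If $s\ge1$, then $\tan\vartheta\ge A_1/\sqrt\Lambda\ge c$, so $\delta_k\ge c$. If $s<1$, then $s\dot m_0\ge m_0-1\ge m_0s/3$ and $m_0\le A\le C\xi_k$, so $\delta_k\ge cm_0/\xi_k$. In this case also $m_j\le m_0$. Now (16) and (17) give both lower bounds. ∎

We use the following consequence of the Ingham theorem for divided differences [16, 17]. Suppose that a strictly increasing real sequence satisfies $\omega_{n+2}-\omega_n\ge\gamma_0>0$ and has at most $D_0|I|+M_0$ terms in every interval $I$. Then, for $T>2\pi D_0$ and finite sums,
$$\sum_n\min\big(1,\inf_{l\ne n}|\omega_l-\omega_n|\big)^2|g_n|^2\le C\int_0^T\Big|\sum_ng_ne^{i\omega_nt}\Big|^2dt.\tag{18}$$
The constant depends only on $\gamma_0,D_0,M_0,T$. Otherwise, widely separated translates of finite counterexamples would form a single admissible sequence violating (18).

**Proof of Theorem 3.** We may assume that $\mu=1$ and that $\phi$ is scalar. Then
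$$\phi=\sum_{\mathbf k,\pm}a_{\mathbf k}^\pm e^{\pm i\omega_{\mathbf k}t}\,e_{k_1}\otimes\dots\otimes e_{k_d},\qquad \omega_{\mathbf k}^2=\sum_j\xi_{k_j}^2,\qquad E\asymp\sum\omega_{\mathbf k}^2|a_{\mathbf k}^\pm|^2 .$$
On the face $x_j=1$ the tangential eigenfunctions are orthonormal for the discrete product. The observation therefore splits into sums
$$g(t)=\sum_{k,\pm}g_k^\pm e^{\pm i\omega_kt},\qquad \omega_k^2=\xi_k^2+\eta^2,$$
where $\eta^2$ is the tangential eigenvalue. We have $g_k^\pm=F_ka^\pm$ for $B\phi$, and $g_k^\pm=NG_ka^\pm$ for $Nw\,\tau\phi$.

Choose $v<d^{-1/2}$ and $\delta>0$ with $4/v<T-2\delta$. Where $\xi\ge v\omega$ we have $d\omega/d\xi\ge v$. By Lemma 3, such frequencies satisfy the hypotheses of (18) with $2\pi D_0<T-2\delta$.

If $\eta\le L$, only boundedly many frequencies violate $\xi_k\ge v\omega_k$, and $d\omega/d\xi\ge c(L)$ for $\xi\ge\xi_1$. Thus (18) applies to the whole sum:
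$$\sum_{k,\pm}\delta_k^2|g_k^\pm|^2\le C(L)\int_0^T|g|^2\qquad(\eta\le L).\tag{19}$$

For $\eta\ge1$, choose a Schwartz function $h$ with $\hat h(\omega)=1$ for $|\omega|\le(1-v^2)^{-1/2}$ and $\hat h(\omega)=0$ for $|\omega|\ge(1-1/d)^{-1/2}$. Put $h_\eta(t)=\eta h(\eta t)$. Then $g-h_\eta*g$ contains only frequencies with $\xi_k\ge v\omega_k$. Its coefficients agree with those of $g$ when $\xi_k^2\ge\omega_k^2/d$.

Split $h_\eta$ with a smooth cutoff supported in $(-\delta,\delta)$ and equal to $1$ near $0$. The inner part is bounded in $L^1$. The Fourier transform of the outer part is $O(|\omega|^{-7})$, uniformly in $\eta\ge1$. Apply (18) on $(\delta,T-\delta)$ and use $\sum\xi_k^{-2}\le C$. This gives
$$\sum_{\xi_k^2\ge\omega_k^2/d,\ \pm}\delta_k^2|g_k^\pm|^2\le C\int_0^T|g|^2+C\sum_{k,\pm}\omega_k^{-12}|g_k^\pm|^2.\tag{20}$$
By (19), this also holds for $\eta\le1$.

Every $\mathbf k$ has a coordinate $j$ with $\xi_{k_j}^2\ge\omega_{\mathbf k}^2/d$. Lemma 3 gives
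$$\delta_k^2(F_k^2+N^2G_k^2)\ge c\,\xi_k^2,\qquad \delta_k^2F_k^2\ge c\max(1,\xi_k^2/N^2).$$
Summing (20) over the faces and the tangential modes, we obtain
$$\sum\omega_{\mathbf k}^2|a^\pm_{\mathbf k}|^2\le C\mathcal O_T+C\sum\omega_{\mathbf k}^{-4}|a^\pm_{\mathbf k}|^2,$$
$$\sum\max(1,\omega_{\mathbf k}^2/N^2)|a^\pm_{\mathbf k}|^2\le C\int_0^T\!\!\int_\Gamma|B\phi|^2+C\sum\omega_{\mathbf k}^{-4}|a^\pm_{\mathbf k}|^2 .$$
In the last sums, the terms with $\omega_{\mathbf k}>L$ are absorbed when $L$ is large. The remaining terms are bounded by (19). ∎

## 3 Application: boundary control

We now keep only the artificial controls attached to $\Gamma$. For $g\in L^2(\Gamma)^d$ define $\tau^*g\in(\mathbb P_N^{Di})^d$ by
$$(\tau^*g,\psi)_N=\int_\Gamma g\cdot\tau\psi\qquad\text{for all }\psi\in(\mathbb P_N^{Di})^d .$$
Given $u^0,u^1\in(\mathbb P_N^{Di})^d$, consider the following system for $u(t)\in\mathbb P_N^d$:
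$$\begin{cases}u_{tt}-\Delta^*u=N^{-1}\tau^*g&\text{at the interior nodes},\\ u=f&\text{at the nodes of }\Gamma,\\ u=0&\text{at the other boundary nodes},\\ (u,u_t)(0)=(u^0,u^1)&\text{at the interior nodes}.\end{cases}\tag{21}$$
A null control makes $u(T)$ and $u_t(T)$ vanish at the interior nodes. Let $\mathcal C_N$ be the least constant such that all data admit a null control with
$$\int_0^T\big(\langle f,f\rangle_N+\|g\|^2_{L^2(\Gamma)}\big)\,dt\le\mathcal C_N^2\big(\|u^0\|_N^2+\|\mathcal A_N^{-1/2}u^1\|_N^2\big).$$
Let $\mathcal C_N^0$ be the same constant when $g=0$ is imposed, which is the unmodified collocation method. We set $\mathcal C_N^0=\infty$ if some data cannot be controlled.

**Corollary 1.** *Let $T>4\sqrt{d/\mu}$ and let $N$ be large.*

*(a) If $\lambda,\mu>0$, then*
$$cN\le\mathcal C_N\le CN^{6d+6},\qquad \mathcal C_N^0\ge cN^2 .$$
*The lower bounds hold for every $T>0$. The minimal-norm controls $(f,g)$ remain bounded for data such that $\|\mathcal A_N^pu^0\|_N+\|\mathcal A_N^{p-1/2}u^1\|_N$ is bounded, where $p=12d+12$.*

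*(b) If $\kappa=0$, then $\mathcal C_N\le C$ and $\mathcal C_N^0\le CN$.*

*Proof.* Multiply (21) by a solution $\phi$ of (3) and use (5). This shows that $(f,g)$ is a null control if and only if
$$\int_0^T\Big(\langle f,B\phi\rangle_N-N^{-1}\!\int_\Gamma g\cdot\tau\phi\Big)dt=(u^1,\phi(0))_N-(u^0,\phi_t(0))_N$$
for every such $\phi$. By duality and (6), $\mathcal C_N^2$ is comparable to the best constant $K$ in $E\le K\mathcal O_T$. Likewise, $(\mathcal C_N^0)^2$ is comparable to the best constant in $E\le K\int_0^T\!\int_\Gamma|B\phi|^2$. The cost estimates now follow from Theorems 1–3.

For the data specified in (a), the right side above is at most $CE(\mathcal A_N^{-p}\phi)^{1/2}$. By Theorem 1 this is at most $C\mathcal O_T(\phi)^{1/2}$, and the Riesz representation theorem gives bounded controls. ∎

Thus the artificial controls attached to the far faces can be removed at no loss for the wave equation. For elasticity their removal destroys uniform controllability, although the cost remains polynomial.
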